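\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Complexity of the Multi-Dimensional Slope Change Problem\\ with Many Breakpoints under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the least-squares fit of a $J$-dimensional time series of length $T$ by continuous piecewise-linear functions that share up to $K$ continuously varying breakpoints. In the dense problem all dimensions may change slope, and in the sparse problem only $k$ of them may do so. Narula and Dey solved the case $K=1$ in polynomial time and asked about several breakpoints. We determine the complexity of both problems, up to a constant factor in the exponent, when the data are an arbitrary signal plus Gaussian noise. Let $N$ be $TJ$ plus the optimal value of the noiseless problem in units of the noise variance. For equally spaced observations, we compute the globally optimal fit to $t$ bits, with high probability, in time
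\[
N^{O(\min\{J,K,\log N\})}\,\mathrm{poly}(t)\ \ \text{(dense)}\qquad\text{and}\qquad N^{O(\min\{k,K\})}\,\mathrm{poly}(t)\ \ \text{(sparse)}.
\]
Both exponents are optimal under the randomized Exponential Time Hypothesis. Thus the curse of dimensionality survives the noise, but in the dense problem it stops at logarithmic dimension, whereas the sparse problem remains NP-hard. In particular, the dense estimator with a Schwarz-type penalty can be computed in time $(TJ)^{O(\log TJ)}$ for every signal, in every dimension and with any number of breakpoints, and it cannot be computed in time $(TJ)^{o(\log TJ)}$ under the same hypothesis.
\end{abstract}

\section{Introduction}

A slope change is a time at which the trend of a signal changes while the signal itself stays continuous. When many signals are recorded together, one event can bend all of them, and a long record usually contains many such events. The standard estimator is then a least-squares fit by continuous piecewise-linear functions with shared breakpoints. Its statistical guarantees concern the global optimum of a nonconvex problem \cite{fearnhead,do}.

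Narula and Dey \cite{narula} showed that a single shared breakpoint can be fitted exactly in polynomial time in any dimension, with or without a bound on the number of dimensions that change. They left the complexity of several breakpoints open. We answer this question for the data that least squares is designed for, namely a signal observed in Gaussian noise. We assume nothing about the number, spacing, or size of the true changes, and the signal need not follow the model. The main issue is the role of the dimension. Continuity passes a vector in $\R^J$ from each segment to the next, which suggests a running time exponential in $J$. We show that this is correct up to $J\approx\log N$, and that beyond this point the dense and the sparse problems separate.

\subsection{Problem formulation}

Let $T\geq4$, and let $x_1<\cdots<x_T$ be rational observation times, scaled so that $1\leq x_{i+1}-x_i\leq\varrho$ for an integer $\varrho$. Equally spaced times have $\varrho=1$. Data and fitted values are $T\times J$ matrices with one row per time. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and logarithms are to base two.

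Given breakpoints $z=(z_1,\ldots,z_m)$, put $m(z):=m$, $z_0:=x_1$, and $z_{m+1}:=x_T$. We call $z$ \emph{admissible} if it is increasing and each \emph{segment} $[z_\ell,z_{\ell+1}]$ contains at least two observation times. For $m=1$ this is the condition $z_1\in[x_2,x_{T-1}]$ of \cite{narula}. For $S\subseteq[J]$, let $V(z,S)$ be the linear space of matrices $f$ with rows $f_i=f(x_i)$, where
\begin{equation}\label{eq:hinge}
f(x)=\alpha+\beta x+\sum_{\ell=1}^m\delta_\ell\,(x-z_\ell)_+,\qquad\alpha,\beta,\delta_\ell\in\R^J,\quad\operatorname{supp}\delta_\ell\subseteq S.
\end{equation}
Fix a budget $K\in[T-2]$, a sparsity level $k\in[J]$, and a rational penalty $\lambda\geq0$. A \emph{solution} is a pair $(z,f)$ such that $z$ is admissible, $m(z)\leq K$, and $f\in V(z,S)$ for some $S$ with $|S|=k$. We call $f$ its \emph{fit}. For data $Y\in\R^{T\times J}$, the problem is
\begin{equation}\label{eq:problem}
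\OPT(Y):=\min_{(z,f)}F_Y(z,f),\qquad F_Y(z,f):=\|Y-f\|^2+\lambda\,m(z).
\end{equation}
It is \emph{dense} if $k=J$ and \emph{sparse} if $k<J$. The least-squares problem of \cite{narula} has $K=1$ and $\lambda=0$, and the usual penalized estimator has $K=T-2$.

The data are
\begin{equation}\label{eq:model}
Y=\mu+\sigma G,
\end{equation}
where the signal $\mu\in\R^{T\times J}$ is arbitrary, $\sigma>0$, and $G$ has independent standard normal entries. We define the \emph{size} of the instance as
\[
N:=\varrho\,TJ+\OPT(\mu)/\sigma^2.
\]
Suppose that $\varrho$ and $\lambda/\sigma^2$ are polynomial in $TJ$. Then $N$ is polynomial in $TJ$ in each of the following cases:
\begin{itemize}
\item the entries of $\mu/\sigma$ are polynomially bounded, since $\OPT(\mu)\leq\|\mu\|^2$;
\item $\mu$ is the fit of a solution, of any amplitude, since then $\OPT(\mu)\leq\lambda K$;
\item the problem is dense, $K=T-2$, and $\mu$ is arbitrary, since then every matrix is a fit.
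\end{itemize}

\subsection{Related literature}

\paragraph{One dimension.} Exact fitting with continuous breakpoints goes back to Hudson \cite{hudson}, whose method enumerates the positions of the breakpoints among the observations. Aronov et al.\ \cite{aronov} give fully polynomial approximation schemes, whose cost is exponential in the number of bits of accuracy. For breakpoints at observation times, \cite{fearnhead,troeng} give exact dynamic programs that are fast in practice, without polynomial bounds. Goldberg et al.\ \cite{goldberg} run a dynamic program over adaptively refined grids of breakpoints and fitted values. Our algorithm has this general form, and it also follows the scaling and proximity pattern of \cite{hochbaum}.

\paragraph{Shared breakpoints.} The closest work is \cite{narula}, which also shows that sharing a breakpoint can make the optimum irrational. Mixed-integer formulations for several breakpoints appear in \cite{narulaxie}. Do, Do, and McKinley \cite{do} prove consistency of the global penalized estimator in fixed dimension, an estimator that is computed in practice by stochastic search. We know of no earlier subexponential guarantee for computing the optimal fit to high precision when both $J$ and $K$ grow, and of no earlier lower bound for this problem under noise.

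\paragraph{Smoothed analysis.} Model \eqref{eq:model} is the smoothed model of Spielman and Teng \cite{spielman}, although here the perturbation is part of the statistical problem. Beier and V\"ocking \cite{beier} use the gap between the two best solutions of a perturbed discrete problem to turn approximate algorithms into exact ones. For a continuum of solutions the analogue of a gap is quadratic growth, which is known to hold generically \cite{drusvyatskiy}. We prove a global and quantitative version by a monotonicity argument in the spirit of Minty \cite{minty} and McCann \cite{mccann}. The bound that does not depend on $J$ also uses the classical decay of inverses of well-conditioned band matrices \cite{demko}.

\paragraph{Complexity and ReLU networks.} The function \eqref{eq:hinge} is a ReLU network with one input, $m$ hidden units, $J$ outputs, and a skip connection. Networks with one output can be trained by enumeration \cite{arora}. With two inputs, training is NP-hard \cite{froese}, and with two inputs and two outputs it is $\exists\R$-complete \cite{bertschinger}. Those reductions concern worst-case data and use the second input. Ours use three standard devices: grouping of clauses as in \cite{chen}, routing through a Clos network \cite{clos}, and Chinese remaindering.

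\section{Main complexity results}\label{sec:main}

The noisy data are real and the optimum can be irrational, so we ask for $t$ bits of accuracy at a cost polynomial in $t$. The input is $\mathcal D=(x,y,K,k,\lambda)$, where $y$ is a rational approximation of $Y$. Its encoding length is $\langle\mathcal D\rangle$. The algorithm is not told $\mu$, $\sigma$, or $N$.

\begin{definition}\label{def:solve}
An algorithm \emph{solves} \eqref{eq:problem} if, given $\mathcal D$ and an integer $t\geq0$, it returns a rational solution $(z,f)$ with $F_y(z,f)\leq\OPT(y)+4^{-t}$.
\end{definition}

\subsection{Upper and lower bounds}

\begin{theorem}\label{thm:upper}
There is a deterministic algorithm that solves \eqref{eq:problem} on every input and has the following property. Let $Y$ follow \eqref{eq:model}, let $\eta\in(0,1)$, and put
\[
\kappa:=\begin{cases}\min\{J,\ K,\ \varrho^2\log(N/\eta)\}&\text{in the dense problem},\\ \min\{k,\ K\}&\text{in the sparse problem}.\end{cases}
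\]
With probability at least $1-\eta$, all optimal solutions for $Y$ have the same fit $f^\star$, and for every $t$ and every rational $y$ with $\|y-Y\|\leq2^{-t}$, the algorithm returns a fit within distance $(15N/\eta)2^{-t}$ of $f^\star$ after
\[
(N/\eta)^{O(\kappa)}\,(\langle\mathcal D\rangle+t)^{O(1)}
\]
bit operations. The implied constants are absolute.
\end{theorem}

The guarantee of Definition~\ref{def:solve} holds whatever the data are. The noise is needed only for the running time and for the statements about $f^\star$.

For the lower bounds we assume the randomized Exponential Time Hypothesis (ETH). By the sparsification lemma \cite{ipz}, it can be stated as follows: for some $c_0>0$, no randomized algorithm with error probability at most $1/3$ decides satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{c_0\nu})$.

\begin{theorem}\label{thm:lower}
Assume ETH. There is $c>0$ with the following property. Let $\kappa(\cdot)$ be an integer-valued function, computable in polynomial time, with $1/c\leq\kappa(N)\leq\kappa(2N)\leq2\kappa(N)$. Then no algorithm solves \eqref{eq:problem} with probability at least $3/4$ in time $O(N^{c\,\kappa(N)})$, for every $N$, on all instances of \eqref{eq:model} of size at most $N$ in either of the following classes:
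\begin{enumerate}
\item[(a)] dense instances with $J,K\leq\kappa(N)$, provided that $\kappa(N)\leq\log N$ for large $N$;
\item[(b)] sparse instances with $k,K\leq\kappa(N)$, provided that $\kappa(N)\leq N^c$ for large $N$.
\end{enumerate}
This holds already for $x_i=i$, $\lambda=0$, $\sigma=1$, and $t=0$.
\end{theorem}

The function $\kappa$ may be a large constant or may grow at any rate in the stated range. The two theorems therefore match throughout, as summarized in Table~\ref{tab:complexity}.

\begin{table}[htbp]
\centering
\caption{Complexity of \eqref{eq:problem} under Gaussian noise for equally spaced observations. The lower bounds on running times assume ETH.}
\label{tab:complexity}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\hline
&\textbf{Dense ($k=J$)}&\textbf{Sparse ($k<J$)}\\
\hline
Running time&$N^{\Theta(\min\{J,K,\log N\})}$&$N^{\Theta(\min\{k,K\})}$\\
$k$ or $K$ fixed&polynomial&polynomial\\
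No parameter fixed&$N^{\Theta(\log N)}$&NP-hard (randomized reductions)\\
\hline
\end{tabular}
\end{table}

Each breakpoint of a dense fit has $J+1$ parameters, so a Schwarz-type penalty has order $\sigma^2(J+1)\log T$. For this estimator the size $N$ disappears from the statement.

\begin{corollary}\label{cor:bic}
Let $x_i=i$, $\sigma=1$, $k=J$, $K=T-2$, and $\lambda=(J+1)\lceil\log T\rceil$. For every signal, \eqref{eq:problem} is solved with probability at least $1-1/(TJ)$ in time $(TJ)^{O(\min\{J,\log TJ\})}(\langle\mathcal D\rangle+t)^{O(1)}$. Under ETH, no algorithm solves it for every signal with probability at least $3/4$ in time $(TJ)^{o(\log TJ)}(\langle\mathcal D\rangle+t)^{O(1)}$.
\end{corollary}

\subsection{Outline of the proofs}

The algorithm maintains a ball that contains every optimal fit and repeatedly halves its radius $r$.

\paragraph{Step 1: quadratic growth.} With probability $1-\eta$, every solution exceeds the optimal value by at least $\frac{\eta}{5N}\|f-f^\star\|^2$. To halve $r$, it is therefore enough to optimize up to an error $(r/M)^2$ with $M$ polynomial in $N/\eta$.

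\paragraph{Step 2: candidate breakpoints.} A breakpoint with a large slope change is located accurately by the center of the ball, and one with a small slope change can be moved cheaply. This gives a list of candidates whose length does not depend on $r$ or on the amplitude of the data. Rounding to the list has no first-order cost.

\paragraph{Step 3: candidate values.} Given a list of candidate values at the breakpoints, the problem is a shortest path problem. A grid gives a list of length exponential in the dimension. In the dense problem, however, the value at a breakpoint is determined to the required accuracy by the center of the ball and the $O(\log TM)$ nearest breakpoints. Enumerating these gives a list whose length does not depend on $J$.

\paragraph{Step 4: certification.} The ball is shrunk only when all nearly shortest paths agree. Otherwise $M$ is doubled. This makes the algorithm correct on every input.

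\paragraph{Step 5: hard signals.} For the lower bounds, a signal with $K$ distant corners forces one breakpoint near each corner. The displacements of the breakpoints interact through a quadratic form, and $K+1$ dimensions let us prescribe this form. Interactions decay exponentially along the series, so this costs an amplitude $2^{O(K)}$, which is affordable when $K=O(\log N)$. In the sparse problem, the choice of $S$ couples distant breakpoints with no decay.

\medskip
Section~\ref{sec:upper} carries out Steps 1 to 4, and Section~\ref{sec:lower} carries out Step 5.

\section{Upper Bounds: Dense and Sparse Settings}\label{sec:upper}

\subsection{Preliminaries}

For admissible $z$, let $B=B(z)\in\R^{T\times(m+2)}$ map values at $z_0,\ldots,z_{m+1}$ to the values of their linear interpolant at $x_1,\ldots,x_T$. Each row of $B$ is a probability vector. Let $\Delta$ be the diagonal matrix of the column sums of $B$. Its diagonal is positive and its trace is $T$.

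\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Let a closed subinterval of $[x_1,x_T]$ contain $n\geq2$ observation times, and let $u$ be affine. At both endpoints, $u^2\leq(10\varrho^2/n)\sum_iu(x_i)^2$, where the sum is over these $n$ times.
\item[(b)] For admissible $z$, we have $\Delta/(20\varrho^2)\preceq B^\top B\preceq\Delta$.
\item[(c)] For each $m$, the fits of the solutions with $m$ breakpoints form a closed set. The minimum in \eqref{eq:problem} is attained, and $\sqrt{\OPT(\cdot)}$ is $1$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar x$ and $s^2$ be the mean and variance of the $n$ times. Since the gaps lie in $[1,\varrho]$, we have $s^2\geq(n^2-1)/12$, and each endpoint is within $\varrho(n+1)/2$ of $\bar x$. Moreover, $\frac1n\sum_iu(x_i)^2=u(\bar x)^2+(u')^2s^2$. By the Cauchy--Schwarz inequality, $u^2$ at an endpoint is at most this quantity times $1+3\varrho^2(n+1)/(n-1)\leq10\varrho^2$.

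(b) We have $v^\top\Delta v=\sum_i\sum_\ell B_{i\ell}v_\ell^2$, which is at least $\|Bv\|^2$ by Jensen's inequality. The $n$ times in $[z_\ell,z_{\ell+1}]$ contribute at most $n\max\{v_\ell^2,v_{\ell+1}^2\}$ to the double sum. Apply (a), and note that each time lies in at most two segments.

(c) Consider a convergent sequence of fits with $m$ breakpoints. By (a), their values at the breakpoints are bounded. Along a subsequence, the breakpoints and these values converge, while $S$ and the observation times in each segment stay fixed. The limit is a solution. Attainment follows because $\|Y-f\|$ is coercive in $f$. Finally, $\sqrt{\OPT}$ is a minimum of the $1$-Lipschitz functions $Y\mapsto(\|Y-f\|^2+\lambda m)^{1/2}$.
\end{proof}

\subsection{Quadratic growth}

Call $Y$ \emph{$\theta$-stable} if it has an optimal solution $(z^\star,f^\star)$ such that every solution satisfies
\begin{equation}\label{eq:stable}
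F_Y(z,f)\geq\OPT(Y)+\theta\|f-f^\star\|^2.
\end{equation}

\begin{lemma}\label{lem:stable}
For $0<\theta\leq1/2$, the data \eqref{eq:model} are $\theta$-stable with probability at least $1-5\theta N$.
\end{lemma}

\begin{proof}
Put $n:=TJ$. Let $F'$ and $\OPT'$ refer to the penalty $\lambda/(1-\theta)$, so that $\OPT'\leq2\,\OPT$. Let $\mathcal S$ be the set of all points
\[
Y=(1-\theta)W+\theta g,
\]
where $W\in\R^n$ and $g$ is the fit of a minimizer of $F'_W$. For such a point and every solution,
\[
F_Y(z,f)=(1-\theta)F'_W(z,f)+\theta\|f-g\|^2-\theta(1-\theta)\|W-g\|^2.
\]
Hence every point of $\mathcal S$ is $\theta$-stable, with $f^\star=g$.

Let $(Y_1,W_1,g_1)$ and $(Y_2,W_2,g_2)$ be two such triples. Adding the two optimality inequalities gives $\ip{W_1-W_2}{g_1-g_2}\geq0$, and therefore $\|Y_1-Y_2\|\geq(1-\theta)\|W_1-W_2\|$. Thus $Y\mapsto W$ is a well-defined map from $\mathcal S$ onto $\R^n$ with Lipschitz constant $1/(1-\theta)$. Together with Lemma~\ref{lem:basic}(c), this also shows that $\mathcal S$ is closed. The map increases Lebesgue measure by a factor of at most $(1-\theta)^{-n}$. So for every nonnegative Borel function $h$,
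\begin{equation}\label{eq:area}
\int_{\mathcal S}h(W(Y))\,dY\geq(1-\theta)^n\int_{\R^n}h(W)\,dW.
\end{equation}

By Lemma~\ref{lem:basic}(c), $\|W-g\|\leq\sqrt{\OPT'(W)}\leq\|W-\mu\|+\sqrt{2\,\OPT(\mu)}$. Hence $\|g-\mu\|^2\leq8\|W-\mu\|^2+4\,\OPT(\mu)$, and convexity gives
\[
\|Y-\mu\|^2\leq(1+7\theta)\|W-\mu\|^2+4\theta\,\OPT(\mu).
\]
Inserting this in the Gaussian density and using \eqref{eq:area}, we obtain
\[
\Pr(Y\in\mathcal S)\geq(1-\theta)^n(1+7\theta)^{-n/2}e^{-2\theta\,\OPT(\mu)/\sigma^2}\geq1-\tfrac92\theta n-2\theta\,\OPT(\mu)/\sigma^2\geq1-5\theta N.\qedhere
\]
\end{proof}

\subsection{Candidate breakpoints}

In this subsection and the next, optimality refers to the rational input $y$. We are given a rational matrix $\bar f$ and powers of two $r>0$ and $M\geq8$, and we assume that
\begin{equation}\label{eq:invariant}
\text{every optimal fit is within distance $r$ of $\bar f$.}
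\end{equation}
Let $\eps:=r/M$, let $R$ be the least power of two with $R\geq8\varrho T^2M$, and let $\gamma:=r/R$.

\begin{lemma}\label{lem:candidates}
One can compute a set $\mathcal Z$ of at most $16RT$ rational points, containing all observation times, with the following property. For every optimal solution $(z^\circ,f^\circ)$ with $f^\circ\in V(z^\circ,S)$, there is an admissible $z$ with entries in $\mathcal Z$ and $m(z)=m(z^\circ)$ such that the orthogonal projection $\hat f$ of $y$ onto $V(z,S)$ satisfies
\[
\|\hat f-f^\circ\|\leq\eps/2,\qquad F_y(z,\hat f)\leq\OPT(y)+\eps^2/16.
\]
\end{lemma}

\begin{proof}
For a matrix $f$, let
\[
a_i(f):=\frac{f_{i+1}-f_i}{x_{i+1}-x_i}-\frac{f_i-f_{i-1}}{x_i-x_{i-1}}.
\]
The gaps are at least one, so $\|a_i(f)\|\leq3\|f\|$ and $\|a_i(f)+a_{i+1}(f)\|\leq2\|f\|$.

\emph{The list.} Fix $i\in\{2,\ldots,T-2\}$ and put $\bar\delta:=a_i(\bar f)+a_{i+1}(\bar f)$. Let $w$ be the largest number in $\{1,\frac12,\frac14,\ldots\}$ with $w\|\bar\delta\|\leq r$. Put $\bar s:=0$ if $w=1$, and $\bar s:=\ip{a_{i+1}(\bar f)}{\bar\delta}/\|\bar\delta\|^2$ otherwise. We add to $\mathcal Z$ the points $x_i+s'(x_{i+1}-x_i)$ with $s'\in[0,1]\cap(w/R)\Z$ and $|s'-\bar s|\leq7w$. There are at most $14R+1$ of them.

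\emph{Rounding one breakpoint.} Suppose that $z^\circ_\ell=x_i+s(x_{i+1}-x_i)$ with $0<s<1$, and let $\delta_\ell$ be its slope change. By admissibility, $2\leq i\leq T-2$ and no other breakpoint lies in $(x_{i-1},x_{i+2})$. Hence $a_i(f^\circ)=(1-s)\delta_\ell$ and $a_{i+1}(f^\circ)=s\delta_\ell$. With \eqref{eq:invariant}, this gives $\|\delta_\ell-\bar\delta\|\leq2r$ and
\[
\|s\bar\delta-a_{i+1}(\bar f)\|=\|s\,a_i(\bar f-f^\circ)-(1-s)\,a_{i+1}(\bar f-f^\circ)\|\leq3r.
\]
If $w<1$, then $\|\bar\delta\|>r/(2w)$, so $|s-\bar s|\leq6w$. The same bound is trivial if $w=1$. Thus the list contains some $s'$ with $|s'-s|\leq w/R$. The corresponding point $z_\ell\in[x_i,x_{i+1}]$ satisfies
\begin{equation}\label{eq:move}
|z_\ell-z^\circ_\ell|\,\|\delta_\ell\|\leq\varrho\,(w/R)\,(\|\bar\delta\|+2r)\leq3\varrho\gamma.
\end{equation}
If $z^\circ_\ell$ is an observation time, put $z_\ell:=z^\circ_\ell$. No segment loses an observation time, so $z$ is admissible.

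\emph{The cost of rounding.} Let $g\in V(z,S)$ have the same coefficients $\alpha,\beta,\delta_\ell$ as $f^\circ$. By \eqref{eq:move}, $\|g-f^\circ\|\leq3\varrho T^{3/2}\gamma\leq\eps/4$. For all small $\tau$ of either sign, $z^\circ+\tau(z-z^\circ)$ is admissible. With these coefficients its fit is $f^\circ+\tau(g-f^\circ)$, because each $(x_i-\cdot)_+$ is affine between consecutive observation times. Optimality therefore gives $\ip{y-f^\circ}{g-f^\circ}=0$, and so
\[
F_y(z,\hat f)+\|g-\hat f\|^2=F_y(z,g)=\OPT(y)+\|g-f^\circ\|^2.
\]
This proves the second claim. Since $F_y(z,\hat f)\geq\OPT(y)$, it also gives $\|g-\hat f\|\leq\|g-f^\circ\|$, which proves the first.
\end{proof}

\subsection{Reduction to shortest paths}

A \emph{fit graph} is an acyclic digraph with a source and a sink in which each arc has a length and prescribes some entries of a $T\times J$ matrix. Each source--sink path must prescribe every entry exactly once and describe a solution whose objective value $F_y$ is the length of the path.

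\begin{lemma}\label{lem:graph}
Let $\kappa_M:=\min\{J,K,\varrho^2\log(\varrho TM)\}$ in the dense problem and $\kappa_M:=\min\{k,K\}$ in the sparse problem. One can construct a fit graph such that every optimal fit is within distance $\eps$ of the fit of a path of length at most $\OPT(y)+\eps^2$. The time is $(\varrho TJM)^{O(\kappa_M)}$ times a polynomial in the encoding lengths of $\mathcal D$, $\bar f$, and $r$.
\end{lemma}

\begin{proof}
We give three constructions and use the one with the smallest exponent. Fix an optimal solution, and let $S$, $z$, and $\hat f$ be as in Lemma~\ref{lem:candidates}. The constructions will not depend on this choice.

\emph{Exponent $K$.} For every admissible vector $z'$ of at most $K$ points of $\mathcal Z$, create nodes $(z',j,h)$ with $0\leq j\leq J$ and $0\leq h\leq k$. Join the source to $(z',0,0)$ with length $\lambda m(z')$, and join $(z',J,k)$ to the sink. From $(z',j-1,h)$, an arc to $(z',j,h)$ prescribes the least-squares line for column $j$, and an arc to $(z',j,h+1)$ prescribes its least-squares fit with breakpoints $z'$. The lengths are the squared errors. Then $(z,\hat f)$ is a path.

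\emph{A graph built from candidate values.} The other two constructions use, for each support $S'$ of size $k$, a finite list of pairs $(\zeta,v)\in\mathcal Z\times\Q^{S'}$. The nodes are $(S',\ell,\zeta,v)$ with $0\leq\ell\leq K+1$, and the arcs are as follows.
\begin{itemize}
\item An arc from the source to $(S',0,x_1,v)$ prescribes the least-squares lines outside $S'$, and the entries $v$ in row $1$ inside $S'$.
\item An arc from $(S',\ell,\zeta,v)$ to $(S',\ell+1,\zeta',v')$ exists if $[\zeta,\zeta']$ contains at least two observation times. It prescribes the linear interpolant at the times in $(\zeta,\zeta']$ inside $S'$.
\item Each node with $\zeta=x_T$ is joined to the sink.
\end{itemize}
The length of an arc is the squared error of its entries, plus $\lambda$ for an arc of the second kind with $\zeta'<x_T$. This is a fit graph, and there are at most $J^k$ supports.

Let $\hat v_\ell\in\R^S$ be the value of $\hat f$ at $z_\ell$ in the columns of $S$. It suffices that the list for $S$ contains pairs $(z_\ell,v_\ell)$, $0\leq\ell\leq m+1$, with
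\begin{equation}\label{eq:values}
\|B(z)(v-\hat v)\|\leq\sqrt T\gamma.
\end{equation}
Indeed, the fit $f$ of the corresponding path lies in $V(z,S)$ and is within $\sqrt T\gamma\leq\eps/2$ of $\hat f$. Since $\hat f$ is a projection, $F_y(z,f)=F_y(z,\hat f)+\|f-\hat f\|^2\leq\OPT(y)+\eps^2$.

Both lists start from the same estimate $v^0(\zeta)$, restricted to the columns of the support. Put $v^0(x_1):=\bar f_1$. For $\zeta\geq x_2$, let $x_i$ be the last observation time with $x_i\leq\zeta$, and let $v^0(\zeta)$ be the value at $\zeta$ of the line through $(x_{i-1},\bar f_{i-1})$ and $(x_i,\bar f_i)$. For $\zeta=z_\ell$, both times lie in the segment that ends at $z_\ell$, so the same formula applied to $\hat f$ gives $\hat v_\ell$. As $\|\hat f-\bar f\|\leq2r$,
\begin{equation}\label{eq:initial}
\|v^0(z_\ell)-\hat v_\ell\|\leq(1+2\varrho)\,2r\leq6\varrho r.
\end{equation}

\emph{Exponent $k$.} For each $\zeta$, list the points of $v^0(\zeta)+(\gamma/k)\Z^k$ within $6\varrho r$ of $v^0(\zeta)$ in every coordinate. There are $(12\varrho kR+1)^k$ of them. By \eqref{eq:initial}, one of the points for $z_\ell$ is within $\gamma$ of $\hat v_\ell$. This gives \eqref{eq:values}, because the rows of $B$ are probability vectors.

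\emph{Logarithmic exponent, dense problem.} There is now only one support. Start from $v^0_\ell:=v^0(z_\ell)$ and iterate
\begin{equation}\label{eq:jacobi}
v^{h+1}:=v^h+\Delta^{-1}B^\top(y-Bv^h).
\end{equation}
By the normal equations, $v^{h+1}-\hat v=(I-\Delta^{-1}B^\top B)(v^h-\hat v)$. By Lemma~\ref{lem:basic}(b), each step multiplies $\|\Delta^{1/2}(v^h-\hat v)\|$ by at most $1-1/(20\varrho^2)$. By \eqref{eq:initial}, this norm is initially at most $6\varrho r\sqrt T$. Since $B^\top B\preceq\Delta$, the iterate $v^p$ satisfies \eqref{eq:values} for
\[
p:=20\varrho^2\lceil\log(6\varrho R)\rceil=O(\varrho^2\log(\varrho TM)).
\]

Row $\ell$ of \eqref{eq:jacobi} involves only $y$ and the breakpoints and values with indices $\ell-1$, $\ell$, and $\ell+1$. By induction, $v^p_\ell$ is determined by $y$, $\bar f$, and the points $z_{\ell'}$ with $|\ell'-\ell|\leq p$. In particular, it does not change if we delete all other breakpoints, and this deletion preserves admissibility.

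We therefore run \eqref{eq:jacobi} for $p$ steps on every admissible vector $z'$ of at most $2p+1$ points of $\mathcal Z$, and list all resulting pairs $(z'_\ell,v^p_\ell)$, including those at $x_1$ and $x_T$. The list has $(RT)^{O(p)}$ entries, and it contains all the pairs $(z_\ell,v^p_\ell)$ of the full vector $z$. Each run applies one rational affine map $p$ times, so encoding lengths grow at most linearly in $p$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start with $\bar f=0$, $M=8$, and the least power of two $r\geq\max\{8,\|y\|\}$. Every optimal fit is an orthogonal projection of $y$, so \eqref{eq:invariant} holds. Repeat the following round, with $\eps=r/M$.
\begin{enumerate}
\item Build the graph of Lemma~\ref{lem:graph}. Find a shortest path, with fit $g$ and length $F_0$. If $\eps=2^{-t}$, return its solution.
\item Call an arc \emph{live} if it lies on a source--sink path of length at most $F_0+\eps^2$. Find the live arcs from the distances to the source and the sink.
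\item If every entry prescribed by a live arc is within $r/(4TJ)$ of the same entry of $g$, replace $\bar f$ by $g$ rounded to multiples of $r/(8TJ)$, and halve $r$. Otherwise double $M$.
\end{enumerate}

\emph{Correctness.} By Lemma~\ref{lem:graph}, $\OPT(y)\leq F_0\leq\OPT(y)+\eps^2$. Hence every optimal fit is within $\eps\leq r/8$ of the fit of a path whose arcs are all live. If the test in item 3 succeeds, that fit is within $r/4$ of $g$, which is within $r/8$ of the new center. So \eqref{eq:invariant} is preserved. In both branches $\eps$ is halved. The algorithm therefore stops after $t+O(\langle\mathcal D\rangle)$ rounds, with a solution that satisfies Definition~\ref{def:solve}. The rounding keeps the encoding length of $\bar f$ polynomial in $\langle\mathcal D\rangle+t$.

\emph{Operation count.} Let $\theta:=\eta/(5N)$. By Lemma~\ref{lem:stable}, $Y$ is $\theta$-stable with probability at least $1-\eta$, and then its optimal fit $f^\star$ is unique. Assume this event, which does not depend on $t$ or $y$. In every round $\|y-Y\|\leq\eps$. Let $(z,f)$ be a path of length at most $F_0+\eps^2\leq\OPT(y)+2\eps^2$. By \eqref{eq:stable},
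\[
2\eps^2\geq F_y(z,f)-F_y(z^\star,f^\star)\geq\theta\|f-f^\star\|^2-2\eps\|f-f^\star\|,
\]
so $\|f-f^\star\|\leq3\eps/\theta$. In the last round, this is the claimed accuracy of the fit. In the other rounds, it shows that every entry prescribed by a live arc is within $6r/(M\theta)$ of the entry of $g$. The test thus succeeds whenever $M\geq24TJ/\theta$. Hence $M\leq48TJ/\theta\leq240N^2/\eta$ throughout, and Lemma~\ref{lem:graph} gives the running time.
\end{proof}

\section{Lower Bounds: Dense and Sparse Settings}\label{sec:lower}

Throughout this section $x_i=i$. We first prove the following statement about noiseless signals, and we add the noise in Section~\ref{sec:noise}.

\begin{proposition}\label{prop:reduction}
Let $d$ and $b$ be positive integers, and let a 3-CNF formula have at most $db$ clauses. In each case below, one can in time $2^{O(b)}$ either decide the formula, or construct an instance with $\lambda=0$, a rational signal $\mu$, and a rational $\tau$ such that $T,J,\|\mu\|\leq2^{O(b)}$ and
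\[
\OPT(\mu)\leq\tau-1\ \text{ if the formula is satisfiable},\qquad\OPT(\mu)\geq\tau+1\ \text{ otherwise}.
\]
\begin{enumerate}
\item[(a)] If $d\leq b$, the instance is dense with $J,K\leq25d$.
\item[(b)] If $d\leq2^b$, the instance is sparse with $k=K=d$.
\end{enumerate}
\end{proposition}

\subsection{A signal with prescribed interactions}

Let $A$ be the adjacency matrix of a path on $K$ vertices, and let $Q:=(8I+2A)^{-1}$. Then $I/12\preceq Q\preceq I/4$. In the series $Q=\frac18\sum_{h\geq0}(-A/4)^h$, all nonzero contributions to a given entry have the same sign, because the path is bipartite. Hence
\begin{equation}\label{eq:Q}
|Q_{\ell\ell'}|\geq4^{-|\ell-\ell'|}/8.
\end{equation}

Let $P\geq\max\{K,2\}$ be an integer. For $\ell\in[K]$, let $\delta_\ell\in\Q^J$ satisfy $1\leq\|\delta_\ell\|\leq P$. Let $\omega_\ell:\R\to\R^J$ be the linear interpolant of rational values at the integers, with $\|\omega_\ell\|\leq P$ everywhere and $\omega_\ell=0$ outside $[-P,P]$. For $s\in\R^K$, define
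\[
E_0(s):=\sum_{\ell,\ell'}Q_{\ell\ell'}\ip{\delta_\ell}{\delta_{\ell'}}s_\ell s_{\ell'},\qquad E(s):=E_0(s)-2\sum_\ell\ip{\delta_\ell}{\omega_\ell(s_\ell)}.
\]
Note that $E_0(s)\geq\|s\|^2/12$. Let $L:=16P^{C_1}$ for a sufficiently large absolute integer $C_1$, and let $T:=(K+1)L$. The signal is $\mu:=\phi+\psi$, where
\[
\phi(x):=\sum_\ell\delta_\ell(x-\ell L)_+,\qquad\Psi(x):=L\sum_\ell\omega_\ell(x-\ell L),\qquad\psi_i:=\Psi(i-1)-2\Psi(i)+\Psi(i+1).
\]
The corners of $\phi$ attract the breakpoints, and $\psi$ rewards chosen displacements from the corners.

\begin{lemma}\label{lem:signal}
Let $C_0:=\|\psi\|^2+2\ip{\phi}{\psi}$. In the dense problem with budget $K$ and $\lambda=0$,
\[
\Big|\OPT(\mu)-C_0-L\min_{s\in\R^K}E(s)\Big|\leq L/2.
\]
\end{lemma}

\begin{proof}
Write $O^*(X)$ for a quantity of norm at most $P^{O(1)}X$, where the exponent is absolute and does not depend on $C_1$. We show that the error is $O^*(1)$.

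Summation by parts shows that each column of $\psi$ is orthogonal to the affine functions, and that $\sum_i\psi_i(i-\zeta)_+=\Psi(\zeta)$ for integer $\zeta$. The last identity extends to real $\zeta$, since both sides are affine between integers. Hence a fit $f$ with breakpoints $z_\ell$ and slope changes $\delta'_\ell$ satisfies
\begin{equation}\label{eq:expand}
\|\mu-f\|^2=C_0+\|f-\phi\|^2-2\sum_\ell\ip{\delta'_\ell}{\Psi(z_\ell)}.
\end{equation}

\emph{Step 1: fits with one breakpoint near each corner.} Suppose that $z_\ell=\ell L+s_\ell$ with $|s_\ell|<L/4$ for $\ell\in[K]$. For $0\leq\ell\leq K$, let $e_\ell$ be the difference between the affine pieces number $\ell$ of $f$ and of $\phi$. Put $u_\ell:=e_\ell(\ell L)$ and $v_\ell:=e_\ell((\ell+1)L)$. Then
\begin{equation}\label{eq:jump}
e_\ell(x)-e_{\ell-1}(x)=(\delta'_\ell-\delta_\ell)(x-\ell L)-s_\ell\delta'_\ell,\qquad\text{so}\qquad u_\ell-v_{\ell-1}=-s_\ell\delta'_\ell.
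\end{equation}
Suppose further that all $s_\ell$, $u_\ell$, and $v_\ell$ are $O^*(1)$. Then $\delta'_\ell-\delta_\ell=O^*(1/L)$. On $(\ell L,(\ell+1)L]$, the functions $f-\phi$ and $e_\ell$ agree except at $O^*(1)$ observation times, where both are $O^*(1)$. Replacing sums by integrals in \eqref{eq:expand} gives
\begin{equation}\label{eq:limit}
\|\mu-f\|^2=C_0+L\Big(\mathcal I(u,v)-2\sum_\ell\ip{\delta_\ell}{\omega_\ell(s_\ell)}\Big)+O^*(1),
\end{equation}
where $\mathcal I(u,v):=\frac13\sum_{\ell=0}^K(\|u_\ell\|^2+\ip{u_\ell}{v_\ell}+\|v_\ell\|^2)$.

We next minimize $\mathcal I$ for given jumps. In each coordinate, its matrix $H$ is block diagonal, and the blocks of $H^{-1}$ are $\left(\begin{smallmatrix}4&-2\\-2&4\end{smallmatrix}\right)$. If $D$ is the matrix of the map $(u,v)\mapsto(u_\ell-v_{\ell-1})_{\ell\in[K]}$, then $DH^{-1}D^\top=8I+2A$. The formula for a quadratic minimum under linear constraints therefore gives
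\begin{equation}\label{eq:minI}
\min\{\mathcal I(u,v):u_\ell-v_{\ell-1}=w_\ell\text{ for all }\ell\in[K]\}=\sum_{\ell,\ell'}Q_{\ell\ell'}\ip{w_\ell}{w_{\ell'}}.
\end{equation}

\emph{Step 2: upper bound.} Let $s$ minimize $E$. Since $E_0(s)\geq\|s\|^2/12$, we have $s=O^*(1)$. Let $(u,v)=O^*(1)$ attain \eqref{eq:minI} for $w_\ell=-s_\ell\delta_\ell$. Take the fit with breakpoints $\ell L+s_\ell$ for which $e_0(0)=u_0$ and each $e_\ell$ has slope $(v_\ell-u_\ell)/L$. By \eqref{eq:jump}, its jumps are $w_\ell+O^*(1/L)$, so its end values are $(u,v)+O^*(1/L)$. By \eqref{eq:limit}, $\OPT(\mu)\leq C_0+LE(s)+O^*(1)$.

\emph{Step 3: lower bound.} Let $f$ be optimal and put $e:=f-\phi$. Since $\phi$ is feasible, $\|e\|\leq2\|\psi\|=O^*(L)$. Suppose that $f$ has no breakpoint in $(\ell L-L/4,\ell L+L/4)$. For each integer $i\in[\ell L,\ell L+L/16)$, the vector $e_{i-L/8}-2e_i+e_{i+L/8}$ then has norm at least $L/16$. These triples are disjoint, so $\|e\|^2\geq(L/16)^3/6$, which is impossible for large $C_1$. Thus each of the $K$ intervals contains exactly one breakpoint, and the notation of Step 1 applies.

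We have $e=e_\ell$ on the middle half of $[\ell L,(\ell+1)L]$. By Lemma~\ref{lem:basic}(a), $u_\ell$ and $v_\ell$ are $O(\|e\|L^{-1/2})$. By \eqref{eq:jump},
\[
\|\delta'_\ell-\delta_\ell\|=O(\|e\|L^{-3/2}),\qquad|s_\ell|\,\|\delta'_\ell\|=O(\|e\|L^{-1/2}).
\]
The first bound gives $1/2\leq\|\delta'_\ell\|\leq P+1$. Comparing \eqref{eq:expand} for $f$ and for $\phi$ now improves the estimate on $e$ to $\|e\|^2=O^*(L)$. Hence all $s_\ell$, $u_\ell$, and $v_\ell$ are $O^*(1)$. By \eqref{eq:jump}, \eqref{eq:limit}, and \eqref{eq:minI}, $\OPT(\mu)\geq C_0+LE(s)-O^*(1)$.
\end{proof}

\begin{remark}\label{rem:penalty}
Let $\lambda_0:=\|\psi\|^2+1$. If we replace the budget $K$ by $T-2$ and use a penalty $\lambda\in[\lambda_0,2\lambda_0]$, the optimal value increases by exactly $\lambda K$. Indeed, an optimal solution has value at most $\|\psi\|^2+\lambda K<\lambda(K+1)$, so it has at most $K$ breakpoints. It also satisfies $\|f-\phi\|=O^*(L)$, so it has at least $K$ breakpoints by Step 3.
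\end{remark}

\subsection{The dense problem}

Each breakpoint carries a single number, its displacement. We must therefore express a formula with $db$ clauses through linear equations in only $O(d)$ numbers of $O(b)$ bits.

\begin{lemma}\label{lem:system}
Let $d\leq b$, and let a 3-CNF formula have at most $db$ clauses. In time $2^{O(b)}$ one can construct $K\leq24d$ finite lists $\Lambda_\ell\subseteq\Z$ and an integer matrix $H$ with $K$ columns and at most $K$ rows, with all numbers bounded in absolute value by $2^{O(b)}$, such that the formula is satisfiable if and only if $Hs=0$ for some $s\in\Lambda_1\times\cdots\times\Lambda_K$.
\end{lemma}

\begin{proof}
Let $q:=\lceil\sqrt d\,\rceil$ and $w:=\lceil6b/q\rceil$, so that $q^2\leq4d\leq4b$ and $qw=O(b)$. Split the clauses into groups of at most $b$ clauses, indexed by $(g,h)\in[q]^2$. For every two consecutive occurrences of a variable, draw a \emph{wire} from the group of the first to the group of the second. At most $3b$ wires leave each group, and at most $3b$ enter it.

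\emph{Routing.} Greedily color the wires with $6b$ colors so that wires with a common tail or a common head have different colors. Merge the colors into $q$ classes of at most $w$ colors. Introduce relay nodes $A_{g,a}$ and $B_{g,a}$ for $g,a\in[q]$. Route a wire of class $a$ from $(g,h)$ to $(g',h')$ as
\[
(g,h)\to A_{g,a}\to B_{g',a}\to(g',h').
\]
Each of the $3q^2$ nodes, whether a group or a relay, sends at most $qw$ wires to at most $q$ nodes and receives at most $qw$ wires from at most $q$ nodes. Split the wires going from one node to another into as few \emph{packets} of at most $w$ wires as possible. Each node meets at most $4q$ packets.

By Bertrand's postulate, there are $8q$ primes in $(2^w,2^{w+8q}]$. Their product $\Pi$ is $2^{O(b)}$. Greedily assign one of these primes to each packet so that packets at a common node receive different primes.

\emph{Lists.} A \emph{state} of a group is a satisfying assignment of its clauses, and a state of a relay is an assignment of bits to its wires. A state gives each packet at the node a content, which we read as an integer in $[0,2^w)$. The formula is satisfiable if and only if states can be chosen so that the two ends of every packet give it the same content. Encode a state of node $u$ by the integer $X_u\in[0,\Pi)$ that is congruent to the content of each packet at $u$ modulo the prime of that packet, and to zero modulo the other primes. The list of $X_u$ consists of these codes.

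\emph{Equations.} For each of the primes $p$, let $\chi_p\in[0,\Pi)$ be congruent to one modulo $p$ and to zero modulo the others. For each node $u$, add a variable $X'_u$ with list $\{-4q\Pi,\ldots,0\}$ and the equation
\[
X_u-\sum\chi_p\,X_{u'}-\Pi X'_u=0,
\]
where the sum is over the packets at $u$, with prime $p$ and other end $u'$. Reducing modulo each prime shows that a suitable $X'_u$ exists if and only if both ends agree on every packet at $u$. There are $K=6q^2\leq24d$ variables.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}(a)]
Apply Lemma~\ref{lem:system}. If a list is empty, the formula is unsatisfiable. Otherwise, double all list elements and put $\Lambda:=\prod_\ell\Lambda_\ell$. For $s\in\Lambda$, the value $\|Hs\|^2$ is then either zero or at least $4$.

\emph{Slope changes.} Let $\Gamma:=H^\top H$ and $g_{\ell\ell'}:=\Gamma_{\ell\ell'}/Q_{\ell\ell'}-1$. By \eqref{eq:Q} and $K\leq24b$, we have $|g_{\ell\ell'}|\leq2^{O(b)}$. Let $J:=K+1$, with unit vectors $\mathbf e_0,\ldots,\mathbf e_K$, and for an integer $W$ put
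\[
\delta_\ell:=\mathbf e_0+W\mathbf e_\ell+\frac1W\sum_{h<\ell}g_{\ell h}\,\mathbf e_h.
\]
For $\ell'<\ell$,
\[
Q_{\ell\ell'}\ip{\delta_\ell}{\delta_{\ell'}}=\Gamma_{\ell\ell'}+\frac{Q_{\ell\ell'}}{W^2}\sum_{h<\ell'}g_{\ell h}g_{\ell'h}.
\]
Put $\rho_\ell:=Q_{\ell\ell}\|\delta_\ell\|^2-\Gamma_{\ell\ell}$. We can choose $W=2^{O(b)}$ so that
\begin{equation}\label{eq:form}
\Big|E_0(s)-\sum_\ell\rho_\ell s_\ell^2-\|Hs\|^2\Big|\leq\tfrac12\qquad\text{for all }s\in\Lambda.
\end{equation}

\emph{Rewards.} Let $P_0=2^{O(b)}$ be a positive integer that bounds $E_0$, its partial derivatives, and all $\rho_\ell s_\ell^2$ in absolute value on the box $\prod_\ell[\min\Lambda_\ell-1,\max\Lambda_\ell+1]$. Put $\Omega:=3KP_0$. Set
\[
\omega_\ell(a):=\big(\Omega+\tfrac12\rho_\ell a^2\big)\,\mathbf e_0\quad\text{for }a\in\Lambda_\ell,\qquad\omega_\ell(a):=0\quad\text{for all other integers }a.
\]
We claim that every minimizer $s$ of $E$ lies in $\Lambda$. On $\Lambda$ we have $E\leq P_0-2K(\Omega-P_0)$. If some $s_\ell$ is at distance at least one from $\Lambda_\ell$, then $E(s)\geq-2(K-1)(\Omega+P_0)$, which is larger. So $s$ lies in the box, and each $s_\ell$ is at some distance $h<1$ from $\Lambda_\ell$. The list elements are even, so $\omega_\ell$ vanishes at their integer neighbors. Moving $s_\ell$ to the nearest list element therefore changes $E$ by at most $P_0h-2(\Omega-P_0)h$, which forces $h=0$.

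By \eqref{eq:form}, $\min E\leq\frac12-2K\Omega$ if the formula is satisfiable, and $\min E\geq\frac72-2K\Omega$ otherwise. Lemma~\ref{lem:signal} applies with $P=2^{O(b)}$, and we take $\tau:=C_0+L(2-2K\Omega)$.
\end{proof}

\subsection{The sparse problem}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}(b)]
Split the clauses into $d$ groups of at most $b$ clauses. Number the satisfying assignments of each group, on its own variables, by integers in $[8^b]$. Create one dimension for every pair consisting of a group and one of its satisfying assignments. If some group has no assignment, or if every group has exactly one, the formula is easily decided. Otherwise $d<J\leq d\,8^b$. Put $k=K=d$.

Let every $\delta_\ell$ be the all-ones vector, and let $\Omega:=d^264^b+2$. At an integer $a$, let coordinate $j$ of $\omega_\ell(a)$ be $\Omega$ if $a$ is the number of an assignment of group $\ell$ that agrees with the assignment of dimension $j$ on their common variables, and zero otherwise. Construct $\mu$ as before, with $P=2^{O(b)}$, which is possible because $d\leq2^b$.

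Fix $S$ with $|S|=d$. Lemma~\ref{lem:signal} applies to the columns in $S$, with the function
\[
E_S(s)=d\,s^\top Qs-2\sum_{\ell\in[d]}\sum_{j\in S}\omega_\ell^j(s_\ell).
\]
All columns of $\phi$ are equal. Let $U$ be the squared error of the best line for one of them. Since $\psi^j$ is orthogonal to the affine functions, the best line for a column $j\notin S$ of $\mu$ has error $U+\|\psi^j\|^2+2\ip{\phi^j}{\psi^j}$. Hence, with $C_0$ computed from all $J$ columns,
\[
\Big|\OPT(\mu)-(J-d)U-C_0-L\min_{|S|=d}\min_sE_S(s)\Big|\leq L/2.
\]

If the formula is satisfiable, let $S$ and $s$ be given by the restrictions of a satisfying assignment. Then $E_S(s)\leq\Omega-2-2\Omega d^2$.

Conversely, the double sum in $E_S$ attains its maximum at an integer point $s$, where it is a multiple of $\Omega$. Suppose that it equals $\Omega d^2$. Then each $s_\ell$ is an assignment of group $\ell$, and it agrees with the assignment of every dimension in $S$. A dimension of $S$ that belongs to group $\ell$ must therefore be the assignment $s_\ell$ itself. So $S$ contains exactly one dimension of each group, the $d$ assignments agree pairwise, and the formula is satisfiable. For an unsatisfiable formula we thus have $E_S\geq2\Omega-2\Omega d^2$ for every $S$. We take $\tau:=(J-d)U+C_0+L(\Omega-2\Omega d^2)$.
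\end{proof}

\subsection{Adding the noise}\label{sec:noise}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\mu$ and $\tau$ from Proposition~\ref{prop:reduction}. Let $Y=Z\mu+G$ for an integer $Z$, and let $y$ be $Y$ rounded to multiples of $1/(TJ)$. The matrix $y$ can be sampled in polynomial time up to total variation distance $0.01$. By Markov's inequality, $\|y-Z\mu\|\leq11\sqrt{TJ}$ with probability at least $0.99$. On this event, Lemma~\ref{lem:basic}(c) gives
\[
|\OPT(y)-Z^2\,\OPT(\mu)|\leq22Z\|\mu\|\sqrt{TJ}+121\,TJ.
\]
For a suitable $Z=2^{O(b)}$, the right side is less than $Z^2-1$. A solution of value at most $\OPT(y)+1$ then decides the formula, by comparison with $Z^2\tau$. Fix an integer $C\geq25$ such that the size of the noisy instance and the time to generate it are at most $N_b:=2^{Cb}$.

Suppose that the theorem fails for some $c\leq1/C$. Put $d_b:=\lfloor\kappa(N_b)/C\rfloor\geq1$. For large $b$, we have $d_b\leq b$ in case (a) and $d_b\leq2^b$ in case (b). Given a formula with a large number $\nu$ of clauses, let $b$ be least with $b\,d_b\geq\nu$, and construct the instance with $d=d_b$. It belongs to the stated class. By the minimality of $b$,
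\[
b\,\kappa(N_b)\leq2^Cb\,\kappa(N_{b-1})\leq2^{C+2}C\,(b-1)\,d_{b-1}=O(\nu).
\]
Run the assumed algorithm up to its time bound. Since $c\,\kappa(N_b)\geq1$, the total time is $N_b^{O(c\,\kappa(N_b))}=2^{O(c\nu)}$, with an absolute constant in the exponent. The answer is correct with probability at least $0.73$. This contradicts ETH if $c$ is small enough.
\end{proof}

In the sparse case with $d=\nu$ and $b=\lceil\log\nu\rceil$, the whole construction takes polynomial time. This is the NP-hardness recorded in Table~\ref{tab:complexity}.

\begin{proof}[Proof of Corollary~\ref{cor:bic}]
The upper bound is Theorem~\ref{thm:upper} with $\eta=1/(TJ)$ and $N\leq TJ+\lambda T$.

For the lower bound, take Proposition~\ref{prop:reduction}(a) with $d=b=\lceil\sqrt\nu\,\rceil$. Let $J_0$ and $K_0$ be its dimension and budget, let $O_0$ be its optimal value, and let $\lambda_0=2^{O(b)}$ be as in Remark~\ref{rem:penalty}. We use the signal $Z\mu$ with $J_1$ zero columns appended, so that $\lambda=(J_0+J_1+1)\lceil\log T\rceil$. The number $\lambda-J_1$ increases with $J_1$ in steps of $\lceil\log T\rceil-1$. For $Z^2\geq(J_0+1)\lceil\log T\rceil$, we can therefore choose $J_1\leq2Z^2\lambda_0$ such that
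\[
\lambda-J_1=Z^2\lambda_1\qquad\text{with }\lambda_1\in[\lambda_0,2\lambda_0].
\]

Let $G_1$ be the noise in the appended columns. Since $\mathbb E\|G_1G_1^\top-J_1I\|^2\leq2T^2J_1$, this norm is at most $15T\sqrt{J_1}$ with probability at least $0.99$. For admissible $z$, the projector $P_z$ onto the range of $B(z)$ has rank $m(z)+2$ by Lemma~\ref{lem:basic}(b). So, simultaneously for all $z$, the least-squares error of the appended columns is
\[
\operatorname{tr}\big((I-P_z)G_1G_1^\top\big)=J_1\big(T-2-m(z)\big)+O\big(T^{3/2}\sqrt{J_1}\big).
\]
Thus these columns add a constant and reduce the penalty to $Z^2\lambda_1$, up to an error $Z\,2^{O(b)}$. By Lemma~\ref{lem:basic}(c), the noise in the first $J_0$ columns and the rounding of $Y$ also change the optimal value by at most $Z\,2^{O(b)}$, with probability at least $0.99$. By Remark~\ref{rem:penalty},
\[
\big|\OPT(y)-J_1(T-2)-Z^2(O_0+\lambda_1K_0)\big|\leq Z\,2^{O(b)},
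\]
where the factor $2^{O(b)}$ does not depend on $Z$. For a suitable $Z=2^{O(b)}$, the right side is less than $Z^2-1$, so solving the instance decides the formula. Since $TJ=2^{O(b)}$, an algorithm with running time $(TJ)^{o(\log TJ)}\langle\mathcal D\rangle^{O(1)}$ would do so in time $2^{o(b^2)}=2^{o(\nu)}$.
\end{proof}

\section{Conclusion}

For equally spaced observations in Gaussian noise, the exponent of least-squares fitting with shared breakpoints is $\Theta(\min\{J,K,\log N\})$ in the dense problem and $\Theta(\min\{k,K\})$ in the sparse problem, assuming ETH. One fact explains both dense bounds: the influence of a breakpoint on the others decays geometrically. The algorithm can ignore interactions beyond $O(\log N)$ breakpoints, and the reduction can control all interactions within that range. A sparsity constraint acts on the whole series at once and removes this limit.

Our results have limitations. The upper bounds hold with high probability rather than in the worst case, and the output is an approximation to any requested number of bits rather than an algebraic number as in \cite{narula}. The constants in the exponents are large, and we make no claim of practical speed.

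Three questions seem natural. Our hard signals for $\lambda=0$ have more slope changes than the budget allows, and we do not know whether the dense problem is polynomial in both $T$ and $J$ when the signal has at most $K$. The logarithmic exponent uses the bound $\varrho$ on the gaps, and the right dependence on $\varrho$ is open. Finally, Lemma~\ref{lem:stable} relies on the squared loss, so the $\ell_1$ and $\ell_\infty$ losses need a different argument.

\end{document}
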